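# Nonparametric analysis of covariance from summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many bits must leave $k$ separately held samples if their regression curves are to be tested for equality. The number $k$ is fixed and the sample sizes are of order $n$. The curves have known Hölder smoothness $s>d/4$ on $[0,1]^d$, the random designs have unknown densities, and the errors are sub-Gaussian and heteroscedastic. Alternatives lie at a small distance $\rho$ in the design-weighted measure of Dette and Neumeyer, where $\rho$ exceeds a constant multiple of the minimax rate for pooled data. Put $D=\rho^{-d/s}$ and $Q=1+D/(n\rho^2)$.

If the design densities are bounded above and below, the number of bits has exact order $Q^2$, both for unrestricted dialogues and for one-shot summaries that use a common random seed. It has exact order $Q\sqrt D$ for summaries prepared independently. If the densities are only bounded above, the term $\rho^{-2d/(2s+d)}$ must be added in all three cases, and our bounds match up to a factor $\log^3(1/\rho)$. This term does not decrease with the sample size. Up to a factor $\log^2 n$, it is present even if the densities agree within a fixed factor $1+\varepsilon$.

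AMS Classification: Primary 62G10; secondary 62C20, 68Q11

Keywords and Phrases: Comparison of regression curves, unequal designs, minimax testing, summary statistics, communication constraints.

## 1 Introduction

Suppose that each of $k$ sites has recorded a response together with a covariate,

$$Y_{ij}=g_i(X_{ij})+e_{ij}\qquad(i=1,\dots,k;\ j=1,\dots,n_i).\tag{1.1}$$

The covariates at site $i$ have a density $r_i$ on $[0,1]^d$, and the error distribution may change with the site and with the covariate. The hypothesis of interest is

$$H_0:\ g_1=\dots=g_k.\tag{1.2}$$

Many tests are available for this problem [see Hall and Hart (1990), King, Hart and Wehrly (1991), Young and Bowman (1995), Neumeyer and Dette (2003) or Munk, Neumeyer and Scholz (2007)]. Dette and Neumeyer (2001) studied three statistics that allow unequal designs and heteroscedastic errors. Two of them use a fit to the pooled sample, and the third compares the individual fits. The first two, and the third if it is suitably weighted, estimate

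$$M^2=\sum_{i<l}\int(g_i-g_l)^2\,\frac{\kappa_ir_i\,\kappa_lr_l}{\kappa_1r_1+\dots+\kappa_kr_k}\,dx,\qquad \kappa_i=\frac{n_i}{n_1+\dots+n_k},\tag{1.3}$$

where $0/0=0$. These authors explained the similarity of the three methods by the one-way analysis of variance, in which they coincide.

In the classical model this has a practical consequence. The data need never be pooled, because a few numbers from each group suffice. The same holds asymptotically in parametric meta-analysis [see Lin and Zeng (2010)]. We ask what remains of this fact in the model (1.1). How long must the summaries be, and does their length depend on whether the designs are equal?

Most work on nonparametric inference with limited communication assumes that all sites observe the same curve [see Zhu and Lafferty (2018)]. Tests of whether a common signal vanishes are treated by Acharya, Canonne and Tyagi (2020), Szabó, Vuursteen and van Zanten (2023) and Canonne and Nimitt (2026). For a fixed number of sites that problem costs one bit, since one site can carry out a rate-optimal test alone. No site can test (1.2) alone.

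The closest work is that of Andoni, Malkin and Nosatzki (2019), who compare two discrete distributions held by two parties. Their protocol needs a number of bits that decreases quadratically with the sample size. They prove this optimal up to logarithms for alternatives at a constant distance. For noiseless strings it is known that testing equality from independently prepared messages costs the square root of the length [see Ambainis (1996), Newman and Szegedy (1996) and Babai and Kimmel (1997)]. To our knowledge the corresponding questions for regression curves, and in particular the effect of unequal designs, have not been settled.

In this paper we answer these questions for fixed $k$, Hölder smoothness $s>d/4$ and sub-Gaussian errors. We consider the alternatives $M\ge\rho$ for small $\rho$, down to a constant multiple of the minimax rate for pooled data. With $D$ and $Q$ as in the abstract and $G=\rho^{-2d/(2s+d)}$, the necessary and sufficient numbers of bits are as follows.

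| Design densities | Dialogue, or summaries with a common seed | Separate summaries | Precision |
|---|---|---|---|
| bounded above and below | $Q^2$ | $Q\sqrt D$ | constant factors |
| bounded above | $G+Q^2$ | $G+Q\sqrt D$ | $\log^3(1/\rho)$ |

Section 2 introduces the tests, states the results and discusses their consequences. The proofs are given in the appendix, Section 3.

## 2 Testing the equality of regression functions with a limited number of bits

We fix $k\ge2$, $d\ge1$, $s>d/4$, constants $L,\sigma>0$ and $R\ge2$, and a level $\alpha\in(0,1/10]$. The pairs $(X_{ij},e_{ij})$ are independent, and identically distributed within each sample. We assume

$$n\le n_i\le Rn,\qquad g_i\in\mathcal H,\qquad E[\exp(\lambda e_{ij})\mid X_{ij}]\le\exp(\lambda^2\sigma^2/2)\quad(\lambda\in\mathbb R).\tag{2.1}$$

Here $\mathcal H$ is the ball of radius $L$ in the Hölder space of order $s$ on $[0,1]^d$. Taylor polynomials have degree $\lceil s\rceil-1$, and $q$ is the dimension of the space of such polynomials. We distinguish three classes of designs:

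$$\mathcal R_+:\ R^{-1}\le r_i\le R,\qquad \mathcal R:\ 0\le r_i\le R,\qquad \mathcal R_\varepsilon:\ 0<r_i\le R,\ \ r_i\le(1+\varepsilon)r_l.\tag{2.2}$$

The inequalities hold for all $i,l$, and $\varepsilon\in(0,1]$ is fixed. No smoothness of the densities or of the variance functions is required.

Each site may randomize privately. A test with $b$ bits is of one of the following types.

* *Separate summaries* (sep). Each site computes one message from its sample. The lengths add up to $b$, and the decision is based on the messages.
* *Summaries with a seed* (seed). The messages and the decision may also depend on a common random variable that is independent of the data.
* *Dialogue* (int). The sites share a seed and write $b$ bits on a public board. The seed and the board determine who writes next. Each bit may depend on the writer's sample, the seed and the board. The decision is based on the seed and the board.

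For a given class of designs, let $b_{\rm int}\le b_{\rm seed}\le b_{\rm sep}$ be the smallest numbers of bits for which a test of the respective type has level $\alpha$ under (1.2) and power at least $1-\alpha$ whenever $M\ge\rho$. Both requirements are uniform over (2.1) and the design class. We write

$$D=\rho^{-d/s},\qquad Q=1+\frac{D}{n\rho^2},\qquad G=\rho^{-2d/(2s+d)},\qquad \ell=\log(1/\rho),$$

and assume

$$\rho\le\rho_0,\qquad n\rho^2\ge C_0\sqrt D.\tag{2.3}$$

The constants $\rho_0>0$ and $C_0\ge1$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters. The second condition says that $\rho$ exceeds a multiple of $n^{-2s/(4s+d)}$. Apart from the constant, it is necessary even for pooled data [see Ingster (1993) or Guerre and Lavergne (2002)].

We describe the tests for two samples; for larger $k$ they are applied to every pair. From sample $i$ we take two disjoint subsamples $(i,u)$, $u=1,2$, of size $n'=\lfloor n/2\rfloor$. The small constant $\delta$ and the numbered constants below are chosen in the proofs.

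### 2.1 Designs bounded away from zero

Divide $[0,1]^d$ into $K\ge D$ congruent cubes, with $K\asymp D$, such that on each cube every $g\in\mathcal H$ is within $\delta\rho$ of its Taylor polynomial. Take an $L^2$-orthonormal basis of the piecewise polynomials whose elements are supported on single cubes. Let $\hat\theta_{iu}\in\mathbb R^{qK}$ be the coefficient vector of the least squares fit to subsample $(i,u)$. Put

$$t=(\rho^2+K/n)^{-1/2},\quad \eta=t^2\rho^2,\quad B=\lceil C_1\eta^{-2}\rceil,\quad H=\lceil (C_2K/B)^{1/2}\rceil,\quad N=BH^2.\tag{2.4}$$

Lemma 3.1 supplies fixed vectors $v_1,\dots,v_N\in[-1,1]^{qK}$. We group their indices into blocks of size $B$ and arrange the blocks in an $H\times H$ array.

To *report* a block, site $i$ sends two random signs for each index $l$ in the block and each $u$. Given the data, all signs are independent, and the two signs have expectations $\cos(t\langle v_l,\hat\theta_{iu}\rangle)$ and $\sin(t\langle v_l,\hat\theta_{iu}\rangle)$. Inserting the signs into the subtraction formula for the sine gives variables $S_{lu}$ with

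$$|S_{lu}|\le2,\qquad E[S_{lu}\mid\text{data}]=\sin\big(t\langle v_l,\hat\theta_{1u}-\hat\theta_{2u}\rangle\big).$$

With a seed, both sites report the same uniformly chosen block. Without a seed, the first site reports a random row of the array and the second a random column, together with its number. Again they have one uniformly distributed block in common. This device goes back to Ambainis (1996), and trigonometric features of this kind were used by Rahimi and Recht (2007).

For the common block we compute

$$T^{(1)}=\sum_lS_{l1}S_{l2}.\tag{2.5}$$

The procedure is repeated a fixed number of times, and $H_0$ is rejected if $T^{(1)}>c_2B\eta$ at least once.

**Theorem 2.1.** *Assume (2.1) and (2.3), and let the designs range over $\mathcal R_+$.*

*(i) For dialogues and for summaries with a seed,*
$$b_{\rm int}\asymp b_{\rm seed}\asymp Q^2.$$

*(ii) For separate summaries,*
$$b_{\rm sep}\asymp Q\sqrt D.$$

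*The upper bounds are attained by the test based on (2.5). The lower bounds hold already for uniform designs and $\mathcal N(0,\sigma^2)$ errors.*

### 2.2 Arbitrary bounded designs

If the densities may vanish, a site does not know where its curve can be compared with the other one. Moreover, the region of overlap may be too thin to determine a local polynomial. We therefore replace the weight in (1.3) by a matrix and work on several scales. We may assume $n\le\lceil C_0D/\rho^2\rceil$, because discarding further observations preserves (2.3) and the order of $Q$.

The $K_j=2^{jd}$ dyadic cubes of side $2^{-j}$ form *level* $j$. Let $a_j=C2^{-js}$ bound the error of the Taylor approximation on these cubes, and let $J$ be the first level with $a_J\le\delta\rho$. On a cube $c$ we write polynomials as $p(x)=\varphi(x)^Tp$. Here $\varphi$ is the vector of monomials in the coordinates that map $c$ onto $[0,1]^d$.

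For a *depth* $m\in\{1,2,\dots,\infty\}$, select design points of subsample $(i,u)$ in $c$ as follows. Choose points whose vectors $\varphi(X)$ form a basis of maximal volume for the span of all available vectors, and remove them. Do this $m$ times, or until no point is left. Such bases are the barycentric spanners of Awerbuch and Kleinberg (2008). With sums over the selected points, define

$$A_{iu}=a_J^2I+\sum\varphi(X)\varphi(X)^T,\qquad \hat p_{iu}=A_{iu}^{-1}\sum\varphi(X)Y,$$

$$W=\Big(\sum_{i,u}A_{iu}^{-1}\Big)^{-1},\qquad Z_u=W^{1/2}(\hat p_{1u}-\hat p_{2u}).\tag{2.6}$$

The matrix $W$ is a parallel sum in the sense of Anderson and Duffin (1969). For $k=2$ the weight in (1.3) is the parallel sum of the numbers $\kappa_1r_1$ and $\kappa_2r_2$.

To report a cube, site $i$ sends its label and rounded values of $A_{iu}$ and $\hat p_{iu}$. To *sample cubes at rate* $\pi$ with a seed, both sites report the same random set, which contains each cube independently with probability $\pi$. Without a seed, each site reports each cube independently with probability $\sqrt\pi$. In either case a cube counts as sampled if both sites report it. The test has two parts.

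1. Use all cubes of levels $j\le J$, with depth $\infty$ at level $J$ and depth $1$ at the other levels. Sample them at rate
$$\pi=\min\Big\{1,\ C_3\Big(\frac{\ell^2}{n\rho^2}+\frac{K_J}{(n\rho^2)^2}\Big)\Big\},$$
and let $T^{(2)}$ be the sum of $\langle Z_1,Z_2\rangle$ over the sampled cubes.

2. Put $\Lambda=C_4\ell$ and consider the amplitudes $\gamma_\nu=2^{\nu-1}\rho\le2L$, $\nu\ge0$. For each $\nu$ use the first level $j(\nu)$ with $a_{j(\nu)}\le2\delta\gamma_\nu$ and the depth $m_\nu=\lceil\Lambda/\gamma_\nu^2\rceil$. Sample at rate
$$\pi_\nu=\min\Big\{1,\ \frac{C_3\ell\gamma_\nu^2}{\rho^2K_{j(\nu)}}\Big\},$$
and let $T^{(3)}$ be the largest value of $|Z_1|^2$ over all $\nu$ and all sampled cubes.

The hypothesis is rejected if

$$T^{(2)}>c_4\pi n\rho^2\qquad\text{or}\qquad T^{(3)}>c_5\Lambda.\tag{2.7}$$

**Theorem 2.2.** *Assume (2.1) and (2.3).*

*(i) If the designs range over $\mathcal R$, then*

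$$G+Q^2\lesssim b_{\rm int}\le b_{\rm seed}\lesssim\ell^3(G+Q^2),$$
$$G+Q\sqrt D\lesssim b_{\rm sep}\lesssim\ell^3(G+Q\sqrt D).$$

*The upper bounds are attained by the test (2.7).*

*(ii) If the designs range over $\mathcal R_\varepsilon$, the same statements hold with $G$ replaced by $G/\log^2n$ in the lower bounds.*

### 2.3 Some comparisons

**Remark 2.3.** Theorem 2.1 can be solved for $\rho$. For $n$ and $b$ larger than a constant, the smallest distance detectable over $\mathcal R_+$ has the order

$$n^{-2s/(4s+d)}+(n\sqrt b)^{-s/(2s+d)}$$

with a seed or a dialogue. For separate summaries it has the order

$$n^{-2s/(4s+d)}+(nb)^{-2s/(4s+3d)}+b^{-2s/d}.$$

The exponents in the second terms also occur in the one-sample problem when the number of sites is large [see Szabó, Vuursteen and van Zanten (2023)]. Here they appear for two sites. Over $\mathcal R$, the term $b^{-(2s+d)/(2d)}$ has to be added to both expressions, up to logarithmic factors.

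**Remark 2.4.** Over $\mathcal R_+$, attaining the rate for pooled data takes the order of $n^{2d/(4s+d)}$ bits for all three types of test. This is more than the $n^{d/(2s+d)}$ bits that suffice to describe a rate-optimal estimate of a whole curve. For more distant alternatives the cases separate. The following table shows this for $d=1$ and $s=2$, omitting constants and, for $\mathcal R$, logarithms.

| Distance | $\mathcal R_+$, seed or dialogue | $\mathcal R_+$, separate | $\mathcal R$, all three types |
|---|---|---|---|
| $n^{-4/9}$ (testing rate) | $n^{2/9}$ | $n^{2/9}$ | $n^{2/9}$ |
| $n^{-2/5}$ (estimation rate) | $1$ | $n^{1/10}$ | $n^{4/25}$ |

Condition (2.3) is the same in both theorems. Thus passing from $\mathcal R_+$ to $\mathcal R$ does not raise the order of the required sample size, but it can raise the length of the summaries by a power of $n$.

**Remark 2.5.** The term $G$ needs designs that can be both small and unequal. Let $k=2$ and $r_1=r_2=r\le R$, and use the basis $(\varphi_\iota)$ of Section 2.1 on sufficiently small cubes. The vectors $(\int g_ir\varphi_\iota)_\iota$ coincide under $H_0$. Under the alternative they are at least $c\rho^2$ apart, because the inner product of their difference with the Taylor coefficients of $g_1-g_2$ is close to $\int(g_1-g_2)^2r$.

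Let $\bar x_i$ be the corresponding vector of sample means. Draw a standard normal vector $v$ and a uniform variable $U\in[0,2]$ from the seed, and let site $i$ send the parity of $\lfloor\rho^{-2}\langle v,\bar x_i\rangle+U\rfloor$. As $n\to\infty$, the probability that the parities differ tends to zero under $H_0$ and stays above a constant under the alternative. Hence a bounded number of bits suffices once $n$ is large enough in terms of $\rho$.

**Remark 2.6.** The tests use the values of $s,L,\sigma,R$ and $\rho$, and their constants have not been tuned for practical use. We do not treat adaptation, a growing number of sites or the range $s\le d/4$. We do not know the exact logarithmic factors in Theorem 2.2.

## 3 Appendix: Proofs

### 3.1 Preliminaries

It suffices to consider two sites. Put $\tau=g_1-g_2$ and $w=\min(r_1,r_2)$, and write $w(E)=\int_Ew$.

The weight of the pair $(i,l)$ in (1.3) is at most $\min(r_i,r_l)$. For the upper bounds we may therefore test all pairs, with $\rho/k$ and $\alpha/k^2$ in place of $\rho$ and $\alpha$. After renaming these quantities, the alternative is

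$$\int\tau^2w\ge\rho^2.\tag{3.1}$$

For the lower bounds we give sites $2,\dots,k$ the same curve and design and merge them into one site. Then $M^2\ge\kappa_1(1-\kappa_1)\int\tau^2w\gtrsim\int\tau^2w$.

Condition (2.3) implies

$$n\rho^2\ge\rho^{-d/(2s)},\qquad n/D\ge\rho^{-(2-d/(2s))}.\tag{3.2}$$

Since $s>d/4$, both quantities grow at least like a power of $1/\rho$. The letters $c,C$ denote positive constants that do not depend on $\delta$, while $C_\delta$ may depend on it. The constant $\rho_0$ is chosen last. Terms $o(1)$ refer to $\rho\to0$, uniformly over the model.

### 3.2 Proof of Theorem 2.1: upper bounds

Let $\varphi(x)\in\mathbb R^{qK}$ be the vector of basis functions. It has at most $q$ nonzero entries, and $|\varphi(x)|^2\le CK$. The four empirical Gram matrices $\hat\Gamma=n'^{-1}\sum\varphi(X)\varphi(X)^T$ are block diagonal. By Bernstein's inequality their eigenvalues lie in $[1/(2R),2R]$, except with probability $CKe^{-cn/K}=o(1)$. We condition on designs with this property.

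Let $x$ be the coefficient vector of the piecewise Taylor polynomial of $\tau$. Least squares is a projection in the empirical norm, so

$$\hat\theta_{1u}-\hat\theta_{2u}=x+\beta_u+\xi_u,\qquad|\beta_u|\le C\delta\rho.\tag{3.3}$$

Here $\beta_u$ is nonrandom. The vectors $\xi_1,\xi_2$ are independent and centered, with covariance matrices $\Sigma_u\le(C/n)I$. Each is a sum of $2n'$ independent terms $\pm\hat\Gamma^{-1}\varphi(X)e/n'$. The vector multiplying $e$ has at most $q$ nonzero entries and norm at most $C\sqrt K/n$.

Under $H_0$ we have $x=0$. Let $\Theta$ be the set of vectors $x$ that occur under (3.1). For small $\delta$ they satisfy $|x|\ge\rho/(2\sqrt R)$.

**Lemma 3.1.** *There are constants $c_1,C_2$, independent of $\delta$, such that for small $\delta$ and $N\ge C_2K$ one can find $v_1,\dots,v_N\in[-1,1]^{qK}$ with the following properties.*

*(a) $\sum_l\langle v_l,y\rangle^2\le N|y|^2$ for all $y\in\mathbb R^{qK}$.*

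*(b) For each $x\in\Theta$, at least $c_1N$ indices satisfy $|\sin(t\langle v_l,x\rangle)|\ge c_1\sqrt\eta$.*

**Proof.** Draw the $v_l$ independently and uniformly. Their covariance matrix is $I/3$, so (a) has probability at least $3/4$ for large $C_2$ [see Vershynin (2018), Theorem 4.6.1].

Fix $x\in\Theta$ and put $y=\sin(t\langle v_1,x\rangle)$. Since $|\sin z/z|\le\exp(-c\min(z^2,1))$,

$$Ey^2=\frac12\Big(1-\prod_\iota\frac{\sin2tx_\iota}{2tx_\iota}\Big)\ge c\min(1,t^2|x|^2),\qquad Ey^4\le\min(1,t^4|x|^4).$$

Moreover $\min(1,t^2|x|^2)\ge\eta/(4R)$. The Paley–Zygmund inequality gives a constant $c_1$ with $P(|y|\ge2c_1\sqrt\eta)\ge4c_1$. By Hoeffding's inequality, at least $2c_1N$ indices reach the value $2c_1\sqrt\eta$, except with probability $e^{-8c_1^2N}$.

The logarithm of the covering number of $\mathcal H$ at radius $\epsilon$ in the supremum norm is $O(\epsilon^{-d/s})$ [see Kolmogorov and Tikhomirov (1961)]. Hence for $\delta\le c_1^{3/2}/10$ the set $\Theta$ contains a $c_1^{3/2}\rho$-net with at most $e^{CD}$ points. Since $K\ge D$, for large $C_2$ some realization satisfies (a) and the preceding statement at every net point.

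Finally let $|x-x'|\le c_1^{3/2}\rho$. By (a), at most $c_1N$ indices have $t|\langle v_l,x-x'\rangle|>c_1\sqrt\eta$. This proves (b). □

We have $\eta^{-1}=1+K/(n\rho^2)\le C_\delta Q$. Once $\delta$ and $C_1$ are fixed, a large $C_0$ and a small $\rho_0$ therefore ensure $B\le K\le n$. In particular $N\le CK$. One round costs $O(B)=O(Q^2)$ bits with a seed and $O(HB)=O(Q\sqrt D)$ bits without one.

It remains to bound the error probabilities. For $|v|_\infty\le2$, Lindeberg's replacement argument and $t^2\le n/K$ give

$$\big|Ee^{\mathrm it\langle v,\xi_u\rangle}-e^{-t^2v^T\Sigma_uv/2}\big|\le Cn(t\sqrt K/n)^3\le Cn^{-1/2}.\tag{3.4}$$

Apply this to $v_l$ and $v_l\pm v_{l'}$. It shows that the means and covariances of the variables $\sin(t\langle v_l,x+\beta_u+\xi_u\rangle)$ differ by $O(n^{-1/2})$ from their values for Gaussian $\xi_u$. In the Gaussian case, the Poincaré inequality and (a) bound the operator norm of their covariance matrix by $t^2N\|\Sigma_u\|\le C$. The random signs add a bounded diagonal matrix.

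Given the block, the covariance matrix $V_u$ of $(S_{lu})_l$ therefore has Frobenius norm

$$\|V_u\|_F\le C\sqrt B+CBn^{-1/2}\le C\sqrt B.$$

Its mean vector $\mu_u$ has the entries

$$\mu_{lu}=\lambda_{lu}y_l+z_{lu},\qquad y_l=\sin(t\langle v_l,x\rangle),\qquad \lambda_{lu}=e^{-t^2v_l^T\Sigma_uv_l/2}\in[\lambda_0,1],$$

where $\lambda_0>0$ is a constant and $|z_{lu}|\le t|\langle v_l,\beta_u\rangle|+Cn^{-1/2}$. We take $C_1\ge1$, so that $\eta\ge B^{-1/2}\ge n^{-1/2}$. By (a) and (3.3), the average of $|z_u|^2$ over the blocks is at most $C\delta^2B\eta$. Hence

$$|z_1|^2,\ |z_2|^2\le\delta B\eta\tag{3.5}$$

for all but a fraction $C\delta$ of the blocks. For such a block, the independence of the two halves and $\sqrt B\le B\eta/\sqrt{C_1}$ yield

$$\operatorname{Var}T^{(1)}=\operatorname{tr}(V_1V_2)+\mu_1^TV_2\mu_1+\mu_2^TV_1\mu_2\le CC_1^{-1/2}(|y|^2+B\eta)^2.\tag{3.6}$$

Put $c_2=\lambda_0^2c_1^3/8$. Under $H_0$ we have $y=0$, and (3.5) gives $ET^{(1)}\le\delta B\eta\le c_2B\eta/2$ for small $\delta$. Under (3.1), property (b) shows that a fraction at least $c_1/2$ of the blocks has $|y|^2\ge c_1^3B\eta/2$. If such a block satisfies (3.5) and $\delta$ is small, then

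$$ET^{(1)}\ge\lambda_0^2|y|^2-2|y|\sqrt{\delta B\eta}-\delta B\eta\ge\lambda_0^2|y|^2/2\ge2c_2B\eta.$$

Choose the number of rounds so that a block with $|y|^2\ge c_1^3B\eta/2$ occurs with probability at least $1-\alpha/4$. Next choose $\delta$ so that (3.5) holds in all rounds with probability at least $1-\alpha/4$. Finally choose $C_1$ so that, by (3.6) and Chebyshev's inequality, the remaining error probability is at most $\alpha/4$. This proves the upper bounds. □

### 3.3 Proof of Theorem 2.1: lower bounds

**Reduction to a sequence model.** Take uniform designs and $\mathcal N(0,\sigma^2)$ errors. Let $\psi$ be a smooth function with support in $(0,1)^d$ and $\int\psi^2=1$. Divide $[0,1]^d$ into $K=h^{-d}$ cubes with lower corners $x_c$, and put $\psi_c(x)=\psi((x-x_c)/h)$. If $a$ is a sufficiently small constant multiple of $h^s$, then

$$g_\theta=a\sum_c\theta_c\psi_c\in\mathcal H\quad\text{for all }\theta\in[-1,1]^K,\qquad\|g_\theta-g_{\theta'}\|_2^2=\frac{a^2|\theta-\theta'|^2}{K}.\tag{3.7}$$

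We can choose $K\asymp D$ such that $|\theta-\theta'|^2\ge K/2$ implies $M\ge\rho$.

Given its design, a site has independent sufficient statistics with laws $\mathcal N(\sqrt{\eta_c}\,\theta_c,1)$, where $\eta_c=a^2\sigma^{-2}\sum\psi_c^2(X)$. By (3.2), with probability $1-o(1)$ all $\eta_c$ are at most a fixed number $\eta\asymp n\rho^2/D$. A site that observes $\sqrt\eta\,\theta+\xi$ with $\xi\sim\mathcal N(0,I_K)$ can thus simulate its sample up to total variation $o(1)$. It draws a design, rescales and adds noise, and then uses sufficiency. Only private randomness is needed.

A test with $b$ bits therefore yields a test of the same type and length for the independent observations

$$Z=\sqrt\eta\,\theta+\xi,\qquad Z'=\sqrt\eta\,\theta'+\xi'.$$

Its rejection probability $F$ satisfies, on $[-1,1]^K\times[-1,1]^K$,

$$F(\theta,\theta)\le\tfrac18,\qquad F(\theta,\theta')\ge\tfrac78\quad\text{if }|\theta-\theta'|^2\ge K/2.\tag{3.8}$$

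**Dialogues.** The next lemma is an infinitesimal form of an inequality of Hadar, Liu, Polyanskiy and Shayevitz (2019) [see also Girish, Sinha, Tal and Wu (2023)]. We give a direct proof.

**Lemma 3.2.** *Let two sites hold independent vectors $\xi,\xi'\sim\mathcal N(0,I_K)$, and let $\Phi\in\{0,1\}$ be the result of a dialogue with $b$ bits. If $|w_c|\le1$ for all $c$, then*

$$\Big|E\Big[\Phi\sum_cw_c\xi_c\xi_c'\Big]\Big|\le\sqrt{2b}.$$

**Proof.** By convexity we may assume $w_c=\pm1$, and after changing signs in $\xi'$ that $w_c=1$. We may also fix all auxiliary randomness. The board $\Pi$ then divides the sample space into at most $2^b$ product sets $A\times A'$.

Conditionally on such a set of positive probability, $\xi$ and $\xi'$ are independent, with positive definite covariance matrices $V$ and $V'$. The inequality $z\ge1+\log z$, applied to the eigenvalues of $VV'$, gives

$$\operatorname{Var}(\langle\xi,\xi'\rangle\mid\Pi)\ge\operatorname{tr}(VV')\ge K+\log\det V+\log\det V'.$$

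The conditional differential entropy of $\xi$ equals $\frac K2\log2\pi+\frac12E[|\xi|^2\mid\Pi]+\log P(\xi\in A)$. It is at most $\frac K2\log2\pi e+\frac12\log\det V$. Therefore

$$\log\det V\ge E[|\xi|^2\mid\Pi]-K+2\log P(\xi\in A),$$

and the same holds for $V'$. Averaging over $\Pi$, whose entropy is at most $b\log2$, we obtain $E\operatorname{Var}(\langle\xi,\xi'\rangle\mid\Pi)\ge K-2b$.

The variable $\langle\xi,\xi'\rangle$ has mean $0$ and variance $K$. Hence $E(E[\langle\xi,\xi'\rangle\mid\Pi])^2\le2b$, and the Cauchy–Schwarz inequality completes the proof. □

Let $(\zeta_c,\zeta'_c)$ be independent pairs of standard normal variables with correlation $u\in[0,1]$. Put $f(u)=EF(\sin\zeta,\sin\zeta')$, where the sine acts on each coordinate. The function $F$ is a Gaussian convolution of a bounded function, so it is smooth with bounded derivatives, and

$$\frac{\partial^2F}{\partial\theta_c\,\partial\theta'_c}=\eta E[\Phi\xi_c\xi'_c].$$

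Gaussian integration by parts gives

$$f'(u)=E\sum_c\cos\zeta_c\cos\zeta'_c\,\frac{\partial^2F}{\partial\theta_c\,\partial\theta'_c}(\sin\zeta,\sin\zeta').$$

For fixed $\zeta,\zeta'$ the test is a dialogue about $\xi,\xi'$, so Lemma 3.2 shows that $|f'(u)|\le\eta\sqrt{2b}$.

By (3.8), $f(1)\le1/8$. For $u=0$ we have $E(\sin\zeta_c-\sin\zeta'_c)^2=1-e^{-2}>1/2$, and so $f(0)\ge7/8-o(1)$. It follows that $b\gtrsim\eta^{-2}$. Since also $b\ge1$, we obtain $b\gtrsim Q^2$.

**Separate summaries.** We combine a contraction of information [compare Barnes, Han and Özgür (2020)] with a variant of the sampling arguments of Babai and Kimmel (1997) and Chakrabarti, Shi, Wirth and Yao (2001).

Let $\theta$ be uniform on $\{-1,1\}^K$ and let $U$ be the first message. We claim that

$$I(\theta;U)\le I_0:=4b\min(1,\eta).\tag{3.9}$$

Only the case $\eta\le1$ needs proof. Put $U_c=(U,Z_1,\dots,Z_{c-1})$. Given $Z_1,\dots,Z_{c-1}$, the variables $\theta_1,\dots,\theta_{c-1}$ are independent of $(\theta_c,U)$. The chain rule and the bound of the Kullback–Leibler divergence by the $\chi^2$-divergence thus give

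$$I(\theta;U)\le\sum_cI(\theta_c;U_c)\le\sum_cE\big(E[\theta_c\mid U_c]\big)^2=\sum_cE\big(E[\tanh(\sqrt\eta Z_c)\mid U_c]\big)^2.$$

By symmetry, $E\exp(\lambda\tanh(\sqrt\eta Z_c))\le E\cosh(\lambda\sqrt\eta Z_c)\le e^{\lambda^2\eta}$. The variational formula for the Kullback–Leibler divergence now bounds the $c$th term by $4\eta I(Z_c;U_c)$. These bounds add up to $4\eta I(Z;U)\le4\eta b$, which proves (3.9).

Let $P_\theta,P'_\theta$ be the laws of the two messages, and $\bar P,\bar P'$ their averages over $\theta$. By (3.9) and its analogue for the second site, at least half of the vectors $\theta$ satisfy

$$KL(P_\theta,\bar P)\le4I_0,\qquad KL(P'_\theta,\bar P')\le4I_0.$$

A Hamming ball of radius $K/4$ contains a fraction at most $e^{-K/8}$ of all sign vectors. Among the above vectors we can therefore choose a set $\Theta_0$ with $|\Theta_0|\ge e^{K/8}/2$ and pairwise distances $|\theta-\vartheta|^2\ge K$.

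Put $\lambda=100(4I_0+1)$. The negative part of a log likelihood ratio has expectation at most one. Hence $P_\theta(dP_\theta/d\bar P>e^\lambda)\le1/100$ for $\theta\in\Theta_0$. Conditioning on the complement gives a law $\tilde P_\theta\le2e^\lambda\bar P$ within total variation $1/100$ of $P_\theta$. Define $\tilde P'_\theta$ in the same way.

Let $\phi(y,y')\in[0,1]$ be the probability of rejection given the messages, and put $f_\theta(y')=\int\phi(y,y')\tilde P_\theta(dy)$. From (3.8),

$$\int(f_\vartheta-f_\theta)\,d\tilde P'_\theta\ge0.7\qquad\text{for distinct }\theta,\vartheta\in\Theta_0.\tag{3.10}$$

Let $m=\lceil50(\lambda+5)\rceil$. Call a tuple of messages $(y_1,\dots,y_m)$ *typical for* $\theta$ if

$$\bar P'\Big\{y':\Big|\frac1m\sum_l\phi(y_l,y')-f_\theta(y')\Big|>\frac1{10}\Big\}\le\frac{e^{-\lambda}}{20}.$$

By the inequalities of Hoeffding and Markov, a sample from $\tilde P_\theta$ fails to be typical with probability at most $40e^{\lambda-m/50}<1/2$. So the tuples typical for $\theta$ have $\bar P^{\otimes m}$-measure at least $\frac12(2e^\lambda)^{-m}$.

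No tuple is typical for two distinct vectors $\theta,\vartheta\in\Theta_0$. Otherwise $|f_\theta-f_\vartheta|\le1/5$ outside a set of $\tilde P'_\theta$-measure at most $1/5$, which contradicts (3.10). Consequently

$$\tfrac12e^{K/8}\le|\Theta_0|\le2(2e^\lambda)^m.$$

This gives $K\le C(1+I_0)^2$. For small $\rho$ it follows that $b\gtrsim\sqrt K/\min(1,\eta)\asymp Q\sqrt D$. □

### 3.4 Proof of Theorem 2.2: upper bounds

There are $O(\ell)$ levels and $O(\ell)$ amplitudes. By (3.2),

$$K_J\le n,\qquad \sum_{j\le J}K_ja_j^2\le C_\delta\ell(1+D\rho^2)=o(n\rho^2).\tag{3.11}$$

**Lemma 3.3.** *Consider a cube of level $j\le J$ and any depth. Let $p_i$ be the Taylor polynomial of $g_i$ on the cube, and let $n_*$ be the total number of selected points. Conditionally on the designs,*

$$Z_u=z+\beta_u+\xi_u,\qquad z=W^{1/2}(p_1-p_2),\qquad|\beta_u|^2\le Ca_j^2(1+n_*).$$

*Here $\beta_u$ is nonrandom, and $\xi_1,\xi_2$ are independent with $Ee^{\langle v,\xi_u\rangle}\le e^{\sigma^2|v|^2/2}$. Moreover,*

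$$|z|^2=\min\Big\{\sum_{i,u}p_{iu}^TA_{iu}p_{iu}:\ \sum_{i,u}p_{iu}=p_1-p_2\Big\}.\tag{3.12}$$

**Proof.** We have

$$\hat p_{iu}-p_i=A_{iu}^{-1}\Big(\sum\varphi(X)(g_i-p_i)(X)-a_J^2p_i\Big)+A_{iu}^{-1}\sum\varphi(X)e.$$

The matrix $A_{iu}$ dominates both $\sum\varphi\varphi^T$ and $a_J^2I$, and $|p_i|\le C$. So the first term has squared $A_{iu}$-norm at most $Ca_j^2(1+n_*)$. The second term is sub-Gaussian with matrix $\sigma^2A_{iu}^{-1}$. The assertions about $\beta_u$ and $\xi_u$ follow from $W\le A_{iu}$ and $A_{1u}^{-1}+A_{2u}^{-1}\le W^{-1}$. The minimum in (3.12) is attained at $p_{iu}=A_{iu}^{-1}W(p_1-p_2)$. □

Under $H_0$ all vectors $z$ vanish. To bound them from below under (3.1), put

$$E_\nu=\{\gamma_\nu\le|\tau|<2\gamma_\nu\},\qquad n_{c\nu}=n'w(c\cap E_\nu).$$

Call a pair $(c,\nu)$ *heavy* if $n_{c\nu}\ge n_0$. Call a heavy pair *good* if each of the four subsamples has at least $n_{c\nu}/16$ points in every set

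$$c\cap E_\nu\cap\{|p|\ge\gamma_\nu/8\},\qquad p\text{ a polynomial of degree less than }s,$$

that carries at least a quarter of $w(c\cap E_\nu)$.

Since $r_i\ge w$, each design point may be regarded as drawn, with probability $w(c\cap E_\nu)$, from the normalized restriction of $w$ to $c\cap E_\nu$. The sets $\{|p|\ge\gamma\}$ form a Vapnik–Chervonenkis class. We can therefore choose the constant $n_0$ such that, with probability at least $1-\alpha/20$, each subsample has at least $n_{c\nu}/2$ such points and their empirical distribution is accurate to $1/8$ on this class. Thus every heavy pair is good with probability at least $1-\alpha/20$.

**Lemma 3.4.** *There is a constant $c_*>0$ with the following properties.*

*(a) Let $(c,\nu)$ be good, and let $c'\supseteq c$ be a cube of level $j$ with $\gamma_\nu\ge4a_j$. For the cube $c'$ and depth $m$,*
$$|z|^2\ge c_*\gamma_\nu^2\min(m,n_{c\nu}).$$

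*(b) Let $\delta\le1/8$. For a cube $c$ of level $J$ and depth $\infty$,*
$$|z|^2\ge c_*\sum_{\nu:\,(c,\nu)\text{ good}}\gamma_\nu^2n_{c\nu}.$$

**Proof.** In the situation of (a), $|p_1-p_2|\ge\gamma_\nu/2$ on $c\cap E_\nu$. Take any decomposition as in (3.12). At each point of $c\cap E_\nu$, one of the four polynomials has modulus at least $\gamma_\nu/8$. For one of them, say $p_{iu}$, this happens on at least a quarter of the $w$-mass. Subsample $(i,u)$ therefore has at least $n_{c\nu}/16$ points in $c\cap E_\nu$ with $|p_{iu}|\ge\gamma_\nu/8$.

If all these points are selected, they contribute at least $\gamma_\nu^2n_{c\nu}/1024$ to $p_{iu}^TA_{iu}p_{iu}$. Otherwise one of them is available in all $m$ selection steps. By maximality of the volume and Cramer's rule, its vector $\varphi(X)$ is a combination of each of the $m$ selected bases, with coefficients in $[-1,1]$. Each basis then contains a point with $|p_{iu}|\ge\gamma_\nu/(8q)$. This proves (a).

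In (b) all points are selected, and $\gamma_\nu\ge\rho/2\ge4a_J$ for all $\nu$. The sets $E_\nu$ are disjoint, so the contributions add. □

**The total signal.** Give a heavy pair $(c,\nu)$ of level $j$ the weight

$$\omega_{c\nu}=\gamma_\nu^2n_{c\nu}\quad\text{if }j=J,\qquad\omega_{c\nu}=\gamma_\nu^2\,1\{\gamma_\nu\ge4a_j\}\quad\text{if }j<J.$$

Fix $\nu$. Every point lies either in a heavy cube of level $J$ or in a maximal dyadic cube of level at most $J$ that is not heavy. The latter is $[0,1]^d$ or a child of a heavy cube. Hence

$$n'w(E_\nu)\le\sum_{c\text{ heavy, level }J}n_{c\nu}+n_0\big(1+2^d\,\#\{c\text{ heavy, level}<J\}\big).$$

Multiply by $\gamma_\nu^2$ and sum over $\nu$. By (3.1), the left side becomes at least $3n'\rho^2/16$. On the right, $\sum\gamma_\nu^2\le C$, and the pairs with $\gamma_\nu<4a_j$ contribute at most $C\sum_jK_ja_j^2$. By (3.2) and (3.11), the total weight is thus at least $4c_3n\rho^2$, with $c_3$ independent of $\delta$.

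By Markov's inequality, the good pairs carry at least half of the total weight with probability at least $1-\alpha/10$. Call a good pair *strong* if $\omega_{c\nu}>\Lambda$ and *weak* otherwise. We condition on the designs from now on. Under the alternative we may then assume that the weak pairs or the strong pairs carry weight at least $c_3n\rho^2$.

**The statistic $T^{(3)}$.** At depth $m_\nu$ we have $n_*\le4qm_\nu$, so Lemma 3.3 gives $|\beta_1|^2\le C\delta^2\Lambda$. At most $\rho^{-C}$ cubes are involved, so with probability $1-o(1)$ all of them satisfy $|\xi_1|^2\le C\ell$. For small $\delta$ and large $C_4$ this yields

$$|\beta_1|+|\xi_1|\le\tfrac14\sqrt{c_*\Lambda}.$$

Put $c_5=c_*/4$. Under $H_0$, the statistic $T^{(3)}$ then rejects with probability $o(1)$.

Suppose that the strong pairs carry weight at least $c_3n\rho^2$. For small $\rho$ we have $\Lambda>4L^2$, so they all have level $J$. Some $\nu$ accounts for weight at least $cn\rho^2/\ell$. Since $n_{c\nu}\le Rn\operatorname{vol}(c)$, the corresponding cubes have total volume at least $c\rho^2/(\ell\gamma_\nu^2)$. They therefore have at least

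$$\max\big\{1,\ cK_{j(\nu)}\rho^2/(\ell\gamma_\nu^2)\big\}$$

distinct ancestors at level $j(\nu)\le J$. By Lemma 3.4(a), each ancestor has $|z|^2\ge c_*\Lambda$ at depth $m_\nu$. For large $C_3$, one of them is sampled with probability at least $1-\alpha/10$. In that case $T^{(3)}\ge\frac9{16}c_*\Lambda$, and the test rejects.

**The statistic $T^{(2)}$.** Put $\Omega=\pi n\rho^2$. Let $k_j$ be the number of sampled cubes of level $j$. Let $S_z$ and $S_\beta$ be the sums of $|z|^2$ and of $|\beta_1|^2+|\beta_2|^2$ over all sampled cubes.

Cubes of one level use disjoint observations. Adding standard deviations over the levels, we obtain conditionally on the sampled set

$$\operatorname{sd}(T^{(2)})\le C\sum_j\sqrt{k_j}+C\sqrt{\ell(S_z+S_\beta)},\qquad ET^{(2)}\ge\tfrac12S_z-2S_\beta.\tag{3.13}$$

Under $H_0$ we also have $ET^{(2)}\le S_\beta$. With respect to the sampling, Lemma 3.3 and (3.11) give

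$$ES_\beta\le C\pi\Big(na_J^2+\sum_jK_ja_j^2\Big)\le C\delta^2\Omega,$$

$$E\sum_j\sqrt{k_j}\le C\sqrt{\pi K_J}\le C\Omega\max\Big\{\frac{\sqrt{K_J}}{n\rho^2},\ C_3^{-1/2}\Big\}.$$

For large $C_3$ and $C_0$, the last expression is at most $\delta^2\Omega$, and $\Omega\ge\ell^2$. Except with probability $C\delta$ we therefore have $S_\beta\le\delta\Omega$ and

$$\operatorname{sd}(T^{(2)})\le(C\delta+o(1))(\Omega+S_z).\tag{3.14}$$

Suppose that the weak pairs carry weight at least $c_3n\rho^2$. Let $\omega_c$ be the total weight of the weak pairs belonging to the cube $c$, so that $\omega_c\le C\ell\Lambda$. Lemma 3.4 gives $|z|^2\ge\frac34c_*\omega_c$. For levels $j<J$ this uses that the numbers $\gamma_\nu^2$ grow by the factor four.

The sum of $\omega_c$ over the sampled cubes has mean at least $c_3\Omega$. Its variance is at most $C\ell\Lambda$ times its mean, and it vanishes if $\pi=1$. If $\pi<1$, then $\Omega\ge C_3\ell^2$. Hence, if $C_3$ is large compared with $C_4$,

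$$S_z\ge c_*c_3\Omega/4$$

with probability at least $1-\alpha/10$.

Put $c_4=c_*c_3/32$. By (3.13), (3.14) and Chebyshev's inequality, for small $\delta$ the statistic $T^{(2)}$ rejects with probability at most $\alpha/4$ under $H_0$. In the present case it rejects with probability at least $1-\alpha/4$. The constants are chosen in the order $n_0,\delta,C_4,C_3,C_0,\rho_0$.

**The number of bits.** Recall that $n\le\rho^{-C}$. With probability $1-o(1)$ all responses are bounded by $1/\rho$. The entries of $A_{iu}$ and $\hat p_{iu}$ are then at most $\rho^{-C}$, and the eigenvalues of $A_{iu}$ are at least $a_J^2\ge\rho^3$. On this range $\langle Z_1,Z_2\rangle$ and $|Z_1|^2$ are Lipschitz functions of the entries, with constant $\rho^{-C}$. Using $O(\ell)$ bits per reported cube therefore changes $T^{(2)}$ and $T^{(3)}$ by at most one, which does not affect the preceding estimates.

In the first part of the test, the expected number of reported cubes is $O(\pi K_J)=O(\ell^2Q^2)$ with a seed. Without a seed it is $O(\sqrt\pi K_J)=O(\ell Q\sqrt D)$.

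In the second part, $K_{j(\nu)}\le C_\delta\gamma_\nu^{-d/s}$. For the amplitude $\gamma=\gamma_\nu$, the expected numbers with and without a seed are therefore at most of order

$$\ell\min\{\gamma^{-d/s},\ \gamma^2/\rho^2\}\qquad\text{and}\qquad\sqrt\ell\,\min\{\gamma^{-d/s},\ \gamma^{1-d/(2s)}/\rho\}.$$

All four expressions in braces equal $G$ at $\gamma_*=\rho^{2s/(2s+d)}$. Thus the first minimum is at most $G$ for all $\gamma$, and the second is at most $G$ for $\gamma\ge\gamma_*$. On $[\rho/2,\gamma_*]$ the function $\gamma^{1-d/(2s)}/\rho$ is monotone, with end values of order $\sqrt D$ and $G$.

Summing over the amplitudes and multiplying by $O(\ell)$ gives the asserted bounds for the expected lengths of the messages. By Markov's inequality, cutting the messages off at a constant multiple of these bounds adds at most $\alpha/10$ to the error probabilities. Since $\mathcal R_\varepsilon\subset\mathcal R$, this proves all upper bounds in Theorem 2.2. □

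### 3.5 Proof of Theorem 2.2: lower bounds

The terms $Q^2$ and $Q\sqrt D$ follow from Section 3.3, because both classes contain the uniform designs. For the term $G$ we use a result of Bar-Yossef, Jayram, Kumar and Sivakumar (2004). We recall their argument, since we need a version with a seed and a single exceptional coordinate.

**Lemma 3.5.** *Let two sites hold $x,y\in\{0,\dots,2m\}^K$, and consider two cases.*

*(N) $|x_c-y_c|\le1$ for all $c$.*

*(A) $(x_c,y_c)=(0,2m)$ for one $c$, and $|x_c-y_c|\le1$ for all others.*

*A dialogue that distinguishes (N) from (A) with error probabilities at most $1/5$ uses at least $cK/m^2$ bits.*

**Proof.** Consider the path $e_0=(0,0),\ e_1=(0,1),\ e_2=(1,1),\dots,e_{4m}=(2m,2m)$. Independently for each $c$, draw $T_c$ uniformly from $\{1,\dots,4m\}$ and then $(x_c,y_c)$ uniformly from $\{e_{T_c-1},e_{T_c}\}$. Let $\Pi$ consist of the seed and the board. Then

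$$b\ge I(x,y;\Pi\mid T)\ge\sum_cI(x_c,y_c;\Pi\mid T).$$

Fix a coordinate $c$ and values of the other $T_{c'}$ for which the conditional information is at most $b/K$. In each other coordinate only one of the two inputs is now random, so the remaining inputs of the two sites are independent. The law $\Pi_{u,v}$ of $\Pi$ for the input $(x_c,y_c)=(u,v)$ therefore has a density of the product form $f_uf'_v$.

Let $d_H^2$ be one minus the Hellinger affinity. The information about a fair choice between two laws is at least a constant times their value of $d_H^2$. The triangle and Cauchy–Schwarz inequalities along the path give

$$d_H^2(\Pi_{0,0},\Pi_{2m,2m})\le Cm^2b/K.$$

The product form and $(f_0+f_{2m})/2\ge\sqrt{f_0f_{2m}}$ imply

$$d_H^2(\Pi_{0,0},\Pi_{0,2m})+d_H^2(\Pi_{2m,0},\Pi_{2m,2m})\le2d_H^2(\Pi_{0,0},\Pi_{2m,2m}).$$

The laws $\Pi_{0,0}$ and $\Pi_{0,2m}$ belong to the cases (N) and (A), so the left side is at least a positive constant. □

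Divide one half of $[0,1]^d$ into $K=h^{-d}/2$ cubes of side $h$, and take $a$ and $\psi_c$ as in (3.7). We define a profile $u$ on $\{0,\dots,2m\}$ as follows.

* For part (i), let $m=1$, $u(0)=u(2)=1$ and $u(1)=0$.
* For part (ii), let $u(z)=(1+\varepsilon)^{|z-m|-m}$, where $m\asymp\log n$ is so large that $kRn\,u(m)\le1/10$.

For $x\in\{0,\dots,2m\}^K$, let $r_x$ equal $u(x_c)$ on the cube $c$. On the other half of $[0,1]^d$, let $r_x$ be the constant that makes it a density. This constant lies in $[1,2]$. Put

$$g_x=a\sum_c1\{x_c>m\}\psi_c.$$

The first site simulates its sample from $(r_x,g_x)$ and the second from $(r_y,g_y)$, both with $\mathcal N(0,\sigma^2)$ errors.

These designs belong to $\mathcal R$. In part (ii) they belong to $\mathcal R_\varepsilon$ in both cases (N) and (A). Indeed, on the small cubes their ratio lies between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. Their total masses on these cubes therefore differ by at most $\varepsilon/2$, and the two constants on the other half differ by at most $\varepsilon$.

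In case (A) there is a cube on which both densities equal one and the curves differ by $a\psi_c$. Hence $M^2\gtrsim a^2h^d\asymp h^{2s+d}$. We can thus choose $K\asymp G$ such that $M\ge\rho$.

In case (N) consider the common curve

$$g=a\sum_c1\{\max(x_c,y_c)>m\}\psi_c.$$

It differs from $g_x$ only on cubes with $x_c=m$, and from $g_y$ only on cubes with $y_c=m$. On those cubes the respective site has density $u(m)$. The probability that either site has an observation in its exceptional cubes is at most $kRn\,u(m)\le1/10$. The simulated data are therefore within total variation $1/10$ of data satisfying $H_0$.

A test with $b$ bits consequently distinguishes (N) from (A) with error probabilities at most $\alpha+1/10\le1/5$. Lemma 3.5 gives $b\gtrsim G$ in part (i) and $b\gtrsim G/\log^2n$ in part (ii). □
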